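# The Round Complexity of Escaping Saddle Points Privately: Trust-Region Speed Needs Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Differentially Private Trust Region method (DP-TR) of Wang and Xu reaches an $\alpha$-second-order stationary point in $O(\alpha^{-3/2})$ iterations. Each iteration publishes a noisy Hessian, and the required sample size $n$ is linear in the dimension $p$. Later methods reduce this dependence to $\sqrt p$ but consult the data more often. We ask whether one method can have both advantages, and show that it cannot. We consider all $(\epsilon,\delta)$-private protocols between two data holders, with no limit on computation or message length. Every such protocol needs $\Omega(\alpha^{-7/4})$ rounds when $n\epsilon\le\alpha^4p$, and $\Omega(\alpha^{-3/2})$ rounds even with exponentially many samples. Hence DP-TR is round-optimal, and its linear dependence on $p$ is necessary for its speed. A Hessian-free variant matches the first bound up to logarithms with $\tilde O(\sqrt p/(\epsilon\alpha^{7/4}))$ samples.

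**Keywords:** Differential Privacy · Saddle Points · Round Complexity

## 1 Introduction

Private learning with a non-convex loss usually aims at an approximate second-order stationary point ($\alpha$-SOSP) of the empirical risk
$$L(w,D)=\frac1n\sum_{i=1}^n\ell(w,x_i),\qquad w\in\mathbb R^p .$$
Most algorithms for this task alternate between releasing noisy statistics and computing on them. Their costs are the number of samples and the number of successive releases. The following model counts releases without prescribing what is released.

**Definition 1 (Private protocol).** *Two sites hold $n/2$ records each. In a round, each site broadcasts a message computed from its records, its own randomness and the messages of earlier rounds. The output is a function of the transcript. The protocol is $(\epsilon,\delta)$-DP if the transcript is.*

Messages are bit strings of any length. In upper bounds we ignore the arbitrarily fine rounding of noisy real numbers.

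DP-TR [20] is such a protocol with one round per iteration: each site adds noise to its share of the gradient and the Hessian. It takes $O(\alpha^{-3/2})$ rounds and $\tilde O(p/(\epsilon\alpha^{7/4}))$ samples. Gradient methods need only a factor $\sqrt p$ [9, 14], so the factor $p$ looks like waste caused by perturbing every entry of the Hessian. One might hope to remove it, at the same number of rounds, by sketching the Hessian or by solving sub-problems at the sites.

**Our Contributions:** We prove that no such method exists, and we determine the number of rounds on both sides of a threshold that is linear in $p$. Suppose $p$ is at least a large fixed power of $1/\alpha$, $n\le e^{\alpha^2p}$ and $\delta$ is small. With $\lesssim$ hiding logarithms, the answer is as follows.

| Sample size | Optimal rounds | Attained by |
|---|---|---|
| $\sqrt p\,\alpha^{-7/4}\lesssim n\epsilon\le \alpha^4p$ | $\tilde\Theta(\alpha^{-7/4})$ | Algorithm 1 |
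| $p\,\alpha^{-7/4}\lesssim n\epsilon$ | $\Theta(\alpha^{-3/2})$ | DP-TR |

Privacy alone causes both lower bounds, since without it one round suffices. Complete proofs follow the references.

## 2 Related Work

Work after DP-TR has mainly improved the sample complexity of private stationary points [2, 9, 14]. Private non-convex learning across several sites is studied in [15, 18]. Menart and Nikolov [17] lower bound the number of gradient evaluations in private convex optimization. We know of no earlier round lower bound for unrestricted private protocols under the assumptions of [20].

Both exponents are known in oracle models. Carmon et al. [7] proved $\Omega(\alpha^{-3/2})$ for methods that query derivatives. Zhou [22] proved $\Omega(\alpha^{-7/4})$ for deterministic gradient methods, and [21, 23] extended this to randomized ones. These results do not apply here, because a site knows its own losses completely. Indeed, the exponent $7/4$ fails in our model once $n$ is large. Our hard function does share the chain of [7] and the path-Laplacian blocks of [22].

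For distributed convex optimization, Arjevani and Shamir [1] split a chain between two machines, as we do. They assume that iterates lie in certain linear spans, except for one-round protocols with $O(p^2)$ bits.

We borrow several other ideas. McGregor et al. [16] related pure privacy to short communication, and Bun et al. [4] related approximate privacy to stability under resampling. Our game combines pointer chasing [19] with hidden intersections as in set disjointness. We handle preprocessing with high moments, in the spirit of [8], and compress messages as in [12]. Algorithm 1 adapts restarted momentum methods [10, 13].

## 3 Preliminaries

Matrix norms are spectral unless stated otherwise. The letters $c,C$ denote positive absolute constants.

### 3.1 Differential Privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ and all $D,D'$ differing in one record. We take $0<\epsilon\le1$.

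**Lemma 1 ([3]).** *Running an $(\epsilon,\delta)$-DP algorithm on a random fraction $q$ of the records, drawn without replacement, is $(2q\epsilon,q\delta)$-DP.*

**Lemma 2 ([5]).** *Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $s$ gives $\phi$-zero-concentrated DP (zCDP) with $\phi=s^2/(2\sigma^2)$. These parameters add under adaptive composition, and $\phi$-zCDP implies $(\phi+2\sqrt{\phi\ln(1/\delta)},\delta)$-DP.*

### 3.2 Optimization

We use the assumptions of [20] with all constants set to one.

**Assumption 1.** Each $\ell(\cdot,x)$, its gradient and its Hessian are $1$-Lipschitz. For every $D$, the risk attains its minimum and $L(0,D)-\min_wL(w,D)\le1$.

**Definition 2.** *A point $w$ is an $\alpha$-SOSP if $\|\nabla L(w,D)\|\le\alpha$ and $\nabla^2L(w,D)\succeq-\sqrt\alpha I$.*

**Lemma 3 ([20], Theorems 1 and 2).** *DP-TR is $(\epsilon,\delta)$-DP and takes at most $6\alpha^{-3/2}$ iterations. If $n\ge\tilde\Omega\big(p\ln(1/\zeta)\sqrt{\ln(1/\delta)}/(\epsilon\alpha^{7/4})\big)$, it outputs an $O(\alpha)$-SOSP with probability at least $1-\zeta-6\alpha^{-3/2}p^{-c}$.*

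Adding the noise at both sites doubles its variance, which affects only constants.

### 3.3 Concentration

Let $\mu$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^d$. A law satisfies the log-Sobolev inequality $\mathrm{LSI}(\Gamma)$ if $\mathbb E[g^2\ln(g^2/\mathbb Eg^2)]\le\Gamma\,\mathbb E\|\nabla g\|^2$ for all smooth $g$.

**Lemma 4 (see [6, 11]).**

1. *The uniform laws on $\mathbb S$, on the unit ball and on $SO(d)$ with the Frobenius metric satisfy $\mathrm{LSI}(C/d)$. Products preserve $\Gamma$, and a $\Lambda$-Lipschitz map multiplies it by at most $\Lambda^2$.*
2. *For $v\in\mathbb S$, $\mu\{u:\langle u,v\rangle\ge1/2\}\le e^{-d/8}$.*
3. *A standard Gaussian $d$-vector or $d\times d$ matrix has norm above $4\sqrt d$ with probability at most $e^{-2d}$.*

## 4 Methodology

We first give the lower bounds and then the matching algorithm.

### 4.1 Lower Bounds for Private Protocols

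**Theorem 1.** *There are constants $c,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and $p\ge\alpha^{-4}$, some loss satisfying Assumption 1 has the following property. Let $n\le e^{\alpha^2p}$ be even and $\delta\le c\min\{1/n,\epsilon^2\}$. Suppose an $R$-round $(\epsilon,\delta)$-DP protocol outputs $w$ with $\|\nabla L(w,D)\|\le\alpha$ with probability at least $1/2$, for every $D$ of size $n$. Then*

*(a) $R\ge c\,\alpha^{-3/2}$;*

*(b) if $n\epsilon\le\alpha^4p$, then $R\ge c\,\alpha^{-7/4}$.*

The proof has three steps. The first replaces privacy by a limit on communication. Say that a protocol has *size* $B$ if, for each value of its public coins, it has at most $e^B$ possible transcripts. The bound below does not depend on the dimension of the records, which will be exponentially large.

**Lemma 5.** *Let the law of $X=(X_1,X_2)$ be a mixture of at most $e^H$ laws satisfying $\mathrm{LSI}(\Gamma)$. Give site $i$ independent records from $\mathcal N(X_i,\sigma^2I)$, and run an $R$-round $(\epsilon,\delta)$-DP protocol with $\delta\le c\min\{1/n,\epsilon^2\}$. Then two players holding $X_1$ and $X_2$ can simulate it by a $2R$-round public-coin protocol of size*
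$$O\big(\Gamma n^2\epsilon^2/\sigma^2+H+R\big).$$
*The joint law of $X$ and the output changes by at most $0.05$ in total variation.*

The second step is a game with $T$ stages. In each stage a vector passes through $K$ rotations held alternately by the two players. The result is the key under which the next stage's starting data are filed.

**Definition 3 (The game).** *Let $\theta=1/(400K)$ and $N=\lceil e^{d/20}\rceil$. For $s\le T$ and $j\le K$, draw independent uniform $\xi_s\in\mathbb S$, $U_{s,j},V_s\in SO(d)$, and $b_{s,j}$ in the unit ball. Call these the path variables, and set*
$$u_{s,0}=\xi_s,\qquad u_{s,j}=\frac{U_{s,j}u_{s,j-1}+\theta b_{s,j}}{\|U_{s,j}u_{s,j-1}+\theta b_{s,j}\|},\qquad \omega_s=V_su_{s,K}. \tag{1}$$
*For $s<T$, draw a list $\mathcal A_s$ of $N$ independent uniform pairs in $\mathbb S\times\mathbb S$, and a list $\mathcal B_s$ of $N$ such pairs in $\mathbb S\times SO(d)$. First components are called keys. Plant $(\omega_s,\xi_{s+1})$ in $\mathcal A_s$ and $(\omega_s,V_{s+1})$ in $\mathcal B_s$ by overwriting independent uniform positions.*

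*Alice's input $X_1$ consists of $\xi_1$, the $U_{s,j}$ with $j$ odd, and the lists $\mathcal A_s$. Bob's input $X_2$ consists of $V_1$, the $U_{s,j}$ with $j$ even, and the lists $\mathcal B_s$. They win if they output $o\in\mathbb S$ with $\langle o,\omega_T\rangle\ge1/2$.*

**Lemma 6.** *Let $K$ be large, $T\le K^6$ and $d\ge K^9$. An $R$-round protocol of size $B$ wins with probability at most $0.1$ if either*

*(a) $B\le e^{d/100}$ and $R<T$, or*

*(b) $B\le d^2/K^{5/2}$ and $R<T(K-1)$.*

The third step turns the game into an empirical risk all of whose approximate stationary points reveal $\omega_T$.

**Lemma 7.** *There is a constant $c_*\in(0,1/4]$ such that the following holds for $T\le c_*K^6$ and $p\ge(3K+1)Td$. There is a loss satisfying Assumption 1 whose records are pairs $(i,X')$, with $X'$ any real array of the shape of $X_i$. Suppose that*

1. *for every $s$, the $2N-1$ keys of $\mathcal A_s$ and $\mathcal B_s$, counting $\omega_s$ once, are at mutual distance at least $1$;*
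2. *site $i$ holds records $(i,X')$ in which each vector and matrix is within $c_*K^{-5}$ of its counterpart in $X_i$.*

*Then $\|\nabla L(w,D)\|\le c_*K^{-4}$ implies $\|K^2w_T-\omega_T\|\le0.1$, where $w_T$ is a fixed block of $d$ coordinates of $w$.*

*Remark 1.* These lemmas explain the threshold. Up to powers of $1/\alpha$, privacy lets the sites convey $(n\epsilon)^2$ bits, and the rotations inside the Hessian take $p^2$ bits. Below the threshold the rotations must be applied one per round, which costs the factor $K\asymp\alpha^{-1/4}$.

### 4.2 A Hessian-Free Private Trust Region Method

Algorithm 1 explores the quadratic model of DP-TR by undamped momentum steps, using noisy Hessian-vector products. A speed limit $\nu$ confines the queries to a trust region of radius $J\nu$. Exceeding the limit certifies descent, and staying below it certifies an SOSP.

**Algorithm 1** (Hessian-free DP-TR). *Input:* $\alpha,\zeta\in(0,1/2]$. Set $w=0$ and
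$$J=\Big\lceil C\alpha^{-1/4}\ln\frac p{\alpha\zeta}\Big\rceil,\quad \nu=\frac1{200J^3},\quad T_0=\frac4{\nu^2}+1,\quad \sigma=\frac{\nu/(40J)}{\sqrt p+\sqrt{2\ln(4JT_0/\zeta)}} .$$
Repeat at most $T_0$ times:

1. Obtain $\tilde g=\nabla L(w,D)+\mathcal N(0,\sigma^2I)$. Set $h_0=v_{-1}=0$.
2. For $t=0,\dots,J-1$:
   - Obtain $q_t=\nabla^2L(w,D)h_t+\mathcal N(0,\sigma^2I)$.
   - Set $v_t=v_{t-1}-\tilde g-q_t$ and $h_{t+1}=h_t+v_t$.
   - If $\|v_t\|>\nu$, set $w\leftarrow w+h_t+v_t/2$ and start the next repetition.
3. Output $w+\frac1J\sum_{t<J}h_t$ and halt.

To answer a query, each site broadcasts its share of the average plus $\mathcal N(0,\sigma^2I/2)$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 takes $O\big(\alpha^{-7/4}\ln^7\frac p{\alpha\zeta}\big)$ rounds and outputs an $\alpha$-SOSP with probability at least $1-\zeta$. For $\delta\le1/2$, it is $(\epsilon,\delta)$-DP once*
$$n\ge\tilde\Omega\Big(\frac{\sqrt{p\ln(1/\delta)}}{\epsilon\,\alpha^{7/4}}\Big).$$

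*Remark 2.* This is the sample bound of DP-TR with $p$ replaced by $\sqrt p$. It shows that Theorem 1(b) is tight up to logarithms. We do not claim the best dependence of $n$ on $\alpha$.

## 5 Conclusion

DP-TR uses the fewest rounds possible, and no private protocol can match it with a sample size sublinear in the dimension. The threshold is located only up to a power of $1/\alpha$: the range $\alpha^4p<n\epsilon\lesssim\alpha^{-7/4}p$ remains open. Our lower bounds concern private transcripts, and do not restrict a single curator who hides intermediate computations.

# Supplementary Material

## A Proof of Lemma 5

**Step 1: stability.** Give each site $m=n\lceil C_0n\epsilon^2\rceil$ independent records, for a large constant $C_0$, and let $Y$ denote all $2m$ of them. Each site runs the protocol on $n/2$ of its records, chosen at random. Let $P_Y(\pi)$ be the probability of transcript $\pi$. Then $P(\pi|X)=\mathbb E[P_Y(\pi)|X]$ is the original transcript law.

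By Lemma 1, $P_Y$ is $(\epsilon',\delta')$-DP with $\epsilon'=n\epsilon/m$ and $\delta'=n\delta/(2m)$. For neighbors $Y,Y'$,
$$\big(\sqrt{P_Y}-\sqrt{P_{Y'}}\big)_+\le(e^{\epsilon'/2}-1)\sqrt{P_{Y'}}+\sqrt{(P_Y-e^{\epsilon'}P_{Y'})_+}.$$
Squaring, summing and exchanging $Y,Y'$ gives $\sum_\pi(\sqrt{P_Y}-\sqrt{P_{Y'}})^2\le C(\epsilon'^2+\delta')$. The Efron–Stein inequality now yields
$$v(X):=\sum_\pi\operatorname{Var}\big(\sqrt{P_Y(\pi)}\,\big|\,X\big)\le C\big(n^2\epsilon^2/m+n\delta\big).$$
By the choice of $m$ and the bound on $\delta$, we have $v\le0.01$ and $mv=O(n^2\epsilon^2)$.

**Step 2: a reference law.** Put $g_\pi(X)=\mathbb E[\sqrt{P_Y(\pi)}\,|X]$. Then $g_\pi^2\le P(\pi|X)$ and $\sum_\pi g_\pi^2=1-v$.

The gradient of $g_\pi$ is the covariance of $\sqrt{P_Y(\pi)}$ with the Gaussian score. That score has mean zero and covariance $(m/\sigma^2)I$. Bessel's inequality therefore gives $\sum_\pi\|\nabla g_\pi\|^2\le mv/\sigma^2$.

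Let $\mathbb E_j$ denote expectation under the $j$-th component of the mixture, and put $r_j(\pi)=\mathbb E_jg_\pi^2$, so that $\sum_\pi r_j(\pi)\le1$. Summing the log-Sobolev inequality over $\pi$ gives
$$\mathbb E_j\sum_\pi g_\pi^2\ln\frac{g_\pi^2}{r_j(\pi)}\le I_0:=C\Gamma n^2\epsilon^2/\sigma^2 .$$
Since $x\ln(x/r)\ge-r$, the same sum with $\ln_+$ in place of $\ln$ is at most $I_0+1$.

Now draw $\pi\sim P(\cdot|X)$. The event $P(\pi|X)>2g_\pi^2$ has probability at most $2\sup v\le0.02$. By Markov's inequality, the event that $P(\pi|X)\le2g_\pi^2$ and $g_\pi^2>e^{100(I_0+1)}r_j(\pi)$ has probability at most $0.02$. Choose a fully supported probability law $r$ with $r\ge\frac12e^{-H}r_j$ for all $j$. With probability at least $0.96$,
$$P(\pi|X)\le e^{B_0}r(\pi),\qquad B_0=O(I_0+H+1). \tag{2}$$

**Step 3: compression.** Send the $2R$ messages $\pi_i$ one at a time, and let
$$\lambda_i(\cdot)=P(\cdot\,|\pi_{<i},X)/r(\cdot\,|\pi_{<i}).$$
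Given $X$ the sites are independent, so the probability of a prefix is a product of one factor for each site. Hence the sender can compute $\lambda_i$.

The public coins supply independent candidates $M_1,M_2,\ldots\sim r(\cdot|\pi_{<i})$ and unit-rate Poisson times $t_1<t_2<\cdots$. The sender transmits the index $\iota_i$ that minimizes $t_k/\lambda_i(M_k)$. By the Poisson mapping theorem, the chosen message $\pi_i$ has the correct law, and the minimum $\tau$ is an independent $\mathrm{Exp}(1)$ variable. Given both, the number of earlier candidates is Poisson with mean at most $\tau\lambda_i(\pi_i)$.

Write $\lambda_i=\lambda_i(\pi_i)$. It follows that $\mathbb E[\iota_i/\lambda_i]\le1+\mathbb E[1/\lambda_i]\le2$. So $\sum_i\iota_i/\lambda_i\le400R$ with probability at least $0.99$. Since $\prod_i\lambda_i=P(\pi|X)/r(\pi)$, inequality (2) and AM–GM give
$$\textstyle\prod_i\iota_i\le200^{2R}e^{B_0}$$
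with probability at least $0.95$. Abort as soon as this bound would be exceeded. A prefix-free code spends $2\log_2\iota+1$ bits on index $\iota$, so the size is $O(B_0+R)$. ∎

## B Proof of Lemma 6

### B.1 One rotation

For $u\in\mathbb S$ and $b$ uniform in the unit ball, let $\kappa(u,\cdot)$ be the $\mu$-density of $(u+\theta b)/\|u+\theta b\|$. This kernel is continuous and preserves $\mu$. Comparing volumes of cones gives
$$\kappa(u,v)\le\Big(\frac{1+\theta}\theta\Big)^d\,\mathbf 1\big[\|u-\sqrt{1-\theta^2}\,v\|\le\theta\big]. \tag{3}$$

**Lemma 8.** *Let a law $\nu$ on $SO(d)$ have density at most $\exp(2d^2/K^{5/2})$ with respect to the uniform law. Then*
$$\int\max_{v}\int\kappa(Uu,v)\,d\nu(U)\,d\mu(u)\le\Lambda:=e^{d/(200K)} .$$

*Proof.* Let $v(u)$ be a measurable maximizer and put $Z(U)=\int\kappa(Uu,v(u))\,d\mu(u)$. We bound $\mathbb EZ^k$ for uniform $U$ and $k=\lceil d/K^{5/4}\rceil$, by expanding it over independent $u_1,\dots,u_k\sim\mu$.

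Fix these vectors. Given $Uu_1,\dots,Uu_i$, the vector $Uu_{i+1}$ is uniform on a sphere of dimension $l=d-i-1$ and radius $\rho_i=\operatorname{dist}(u_{i+1},\operatorname{span}(u_1,\dots,u_i))$.

A ball of radius $\theta$ has probability at most $(\theta/\rho_i)^l$ under this law. Indeed, when $\theta<\rho_i$ it meets the sphere inside a cap of angle $\varphi=\arcsin(\theta/\rho_i)$, and such a cap has measure at most $\sin^l\varphi$.

The $\rho_i$ are independent, with $\rho_0=1$ and $\rho_i^2\sim\mathrm{Beta}(\frac{d-i}2,\frac i2)$. Thus
$$\mathbb E\rho_i^{-(d-i-1)}=\frac{\Gamma(\frac12)\Gamma(\frac d2)}{\Gamma(\frac{d-i}2)\Gamma(\frac{i+1}2)}\le\frac{\sqrt\pi\,(d/2)^{i/2}}{\Gamma(\frac{i+1}2)}\le(Cd/k)^k .$$
With (3), this gives $\mathbb EZ^k\le(1+\theta)^{dk}(Cd/(k\theta))^{k^2}$. By Jensen's inequality and the density bound,
$$\ln\int Z\,d\nu\le\frac{2d^2}{kK^{5/2}}+\theta d+k\ln\frac{Cd}{k\theta}=\frac d{400K}+O\Big(\frac{d\ln K}{K^{5/4}}\Big).$$
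This is at most $d/(200K)$ for large $K$. ∎

### B.2 One stage

**Lemma 9.** *Alice and Bob hold the odd and the even members of independent uniform $U_1,\dots,U_K$, along with private and public coins. They first talk for any number of rounds. A fresh $u_0\sim\mu$ is then announced, and they talk for $K-2$ more rounds. The total size is $B\le d^2/K^{5/2}$. Finally one player names a function $h:\mathbb S\to[0,1]$ with $\int h\,d\mu\le\eta$. If $u_1,\dots,u_K$ are generated as in (1), then*
$$\mathbb Eh(u_K)\le e^{d/200}\eta+Ke^{-d}.$$

*Proof.* Fix the public coins and append a silent round $K-1$. For $0\le t<K$, let $\mathcal F_t$ be generated by $u_0,\dots,u_t$, by $U_1,\dots,U_t$, and by the transcript $\pi_t$ up to round $t$ after the announcement. A transcript imposes a separate condition on each player. Hence the players' holdings, meaning their matrices and private coins, are independent given $\mathcal F_t$.

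Let $\nu_t$ be the law of $U_{t+1}$ given $\mathcal F_t$. By Bayes' rule, its density is at most $1/\Pr[\pi_t\,|\,u_{\le t},U_{\le t}]$. This exceeds $e^{B+d}$ with probability at most $e^{-d}$. Let $G_t$ be the event that $\nu_0,\dots,\nu_t$ all have density at most $e^{B+d}$. Let
$$M_t=\max_v\int\kappa(Uu_t,v)\,d\nu_t(U),$$
which is the maximum of the density of $u_{t+1}$ given $\mathcal F_t$.

Since $u_0$ is independent of $\nu_0$, Lemma 8 gives $\mathbb E[M_0\mathbf 1_{G_0}]\le\Lambda$. For $t\ge1$, the law $\nu_t$ is determined by $\mathcal F_{t-1}$ and the round-$t$ message of the owner of $U_{t+1}$. The vector $u_t$ is generated from the other player's matrix. So given $\mathcal F_{t-1}$, it is independent of $\nu_t$ and has density at most $M_{t-1}$. Lemma 8 gives
$$\mathbb E[M_t\mathbf 1_{G_t}]\le\Lambda\,\mathbb E[M_{t-1}\mathbf 1_{G_{t-1}}]\le\Lambda^{t+1}\le e^{d/200}.$$

If the naming player does not own $U_K$, then $h$ and $u_K$ are independent given $\mathcal F_{K-1}$. Hence
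$$\mathbb Eh(u_K)\le\eta\,\mathbb E[M_{K-1}\mathbf 1_{G_{K-1}}]+Ke^{-d}.$$
Otherwise that player knows $h'(u)=\int h(v)\kappa(U_Ku,v)\,d\mu(v)$. This function has the same integral as $h$, and $\mathbb Eh'(u_{K-1})=\mathbb Eh(u_K)$. Apply the same argument to $h'$ with $\mathcal F_{K-2}$. ∎

### B.3 All stages

By fixing coins we may assume that the protocol is deterministic. Let $r=1$ in case (a) and $r=K-1$ in case (b). Pad the protocol with silent rounds to $T$ phases of $r$ rounds each. The last round is then silent.

Let $Q_s$ be the joint law of the path variables and the inputs when only the lists with index at most $s$ are planted. The game has law $Q_{T-1}$.

**Delayed planting.** Consider the following experiment. Start from $Q_0$ and run the protocol. After phase $s<T$, let $\mathsf A_1$ be the set of values of $\mathcal A_s$ that would reproduce Alice's messages so far, given her other inputs and Bob's messages. Alice is told $(\omega_s,\xi_{s+1})$. She redraws $\mathcal A_s$ from its planted law conditioned on $\mathsf A_1$, and keeps her list if that event is null. Bob does the same with $(\omega_s,V_{s+1})$ and the analogous set $\mathsf A_2$.

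Redrawing preserves the transcript. Let $\tilde Q_s$ be the law of the path variables and the inputs after the $s$-th redraw, with $\tilde Q_0=Q_0$.

*Claim.* In this experiment, suppose a player names $h:\mathbb S\to[0,1]$ with $\int h\,d\mu\le\eta$ before the last round of phase $s$. Then
$$\mathbb Eh(\omega_s)\le e^{d/200}\eta+Ke^{-d}. \tag{4}$$

In case (b), apply Lemma 9 to $h(V_s\,\cdot)$. Treat $V_s$ and the path variables of earlier stages as public coins. Treat the initial lists, the later matrices and the redraw randomness as private coins. The earlier phases do not use $\xi_s$, so it serves as $u_0$.

In case (a), no message has yet depended on $\xi_s$ or $V_s$. So $\omega_s$ is uniform given Alice's knowledge, because of $V_s$. It is also uniform given Bob's knowledge, because of $\xi_s$. This proves the claim.

**Comparison with the game.** Fix $s<T$. Let $W$ collect all path variables and inputs except $\mathcal A_s$ and $\mathcal B_s$. Let $\pi$ be the transcript through phase $s$. Write $\gamma_i$ for the probability of $\mathsf A_i$ under the unplanted list law.

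Let $a_1(\omega,\xi)$ be the probability of $\mathsf A_1$ when $(\omega,\xi)$ is planted, divided by $\gamma_1$. Equivalently, $a_1$ is the density of a uniformly chosen entry of an unplanted list conditioned on $\mathsf A_1$. Define $a_2$ likewise.

The variable $W$ has the same law under $Q_{s-1}$ and $Q_s$. Whenever $Q_{s-1}(\pi|W)=\gamma_1\gamma_2$ is positive,
$$Q_s(\pi|W)=Q_{s-1}(\pi|W)\;a_1(\omega_s,\xi_{s+1})\,a_2(\omega_s,V_{s+1}).$$
The redraw keeps $(W,\pi)$ and gives the two lists their conditional law under $Q_s$. So the $(W,\pi)$-marginals of $\tilde Q_s$ and $Q_s$ both dominate $\min(1,a_1a_2)$ times the common part of the marginals of $\tilde Q_{s-1}$ and $Q_{s-1}$. Therefore
$$\mathrm{TV}(\tilde Q_s,Q_s)\le\mathrm{TV}(\tilde Q_{s-1},Q_{s-1})+Q_{s-1}\big[\min_i\gamma_i<e^{-B-d}\big]+\sum_{i=1}^2\mathbb E_{\tilde Q_{s-1}}\big[(1-a_i)_+\mathbf 1_{\gamma_i\ge e^{-B-d}}\big].$$
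The middle term is at most $e^{-d}$, since there are at most $e^B$ transcripts.

If $\gamma_i\ge e^{-B-d}$, the conditioned list has relative entropy at most $B+d$ from a product law. By superadditivity and convexity, a uniformly chosen entry has relative entropy at most $(B+d)/N$. Pinsker's inequality gives
$$\int(1-a_i)_+\le\sqrt{(B+d)/N}\le2e^{-d/50}.$$

Before the redraw, $\xi_{s+1}$ and $V_{s+1}$ are independent of $\omega_s$ and of the inputs, so we may integrate them out. What remains for player $i$ is a function of $\omega_s$ determined by $\mathsf A_i$. That player knows $\mathsf A_i$ before the last round of the phase, because it does not involve the other player's last message. Hence (4) applies with $\eta=2e^{-d/50}$. Summing over $s$ gives
$$\mathrm{TV}(\tilde Q_{T-1},Q_{T-1})\le CTe^{-d/100}.$$

Finally, apply (4) in phase $T$ to $h=\mathbf 1[\langle o,\cdot\rangle\ge1/2]$, for which $\eta=e^{-d/8}$. The winning probability under $Q_{T-1}$ is then $O(Te^{-d/100})$, which is at most $0.1$ for large $K$. ∎

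## C Proof of Lemma 7

**Building blocks.** Fix a smooth $\phi$ with $\phi(0)=\phi'(0)=0$, whose second derivative is non-increasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The function $\Phi_\varrho(x)=\varrho^2\phi(\|x\|/\varrho)$ is convex and equals $\|x\|^2/2$ for $\|x\|\le\varrho$. In every dimension,
$$\|\nabla\Phi_\varrho\|\le2\varrho,\quad\|\nabla^2\Phi_\varrho(x)\|\le\min\{1,2\varrho/\|x\|\},\quad\|\nabla^k\Phi_\varrho\|\le C\varrho^{2-k}\ \ (k=3,4). \tag{5}$$
Let $\psi$ be a smooth, radial and radially non-increasing function, equal to $1$ for $\|x\|\le0.1$ and to $0$ for $\|x\|\ge0.2$.

The variables are $z_s\in\mathbb R^d$ and $y_s=(y_{s,1},\dots,y_{s,3K})\in(\mathbb R^d)^{3K}$, for $s\le T$. For $1\le j<3K$ define matrices $W_{s,j}$ as follows. For $k\le K$, let $W_{s,K+k-1}=U_{s,k}$, with the same owner. All other $W_{s,j}$ are identities owned by Alice.

Let $E_iy$ stack $y/\sqrt2$ and the vectors $K(y_{s,j+1}-W_{s,j}y_{s,j})$ for the matrices owned by player $i$. Then $A=E_1^\top E_1+E_2^\top E_2\succeq I$ is block diagonal, with blocks $A_s$. Put
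$$P_1y_s=K^{-1/2}\sum_{j\le K}y_{s,j},\qquad P_2y_s=K^{-1/2}\sum_{j>2K}y_{s,j},\qquad \mathbf U_s=U_{s,K}\cdots U_{s,1}.$$
The substitution $y_{s,j}=W_{s,j-1}\cdots W_{s,1}y'_{s,j}$ turns $A_s$ into $(I+K^2\mathcal L)\otimes I_d$, where $\mathcal L$ is the Laplacian of a path on $3K$ vertices. Hence
$$P_iA_s^{-1}P_i^\top=\beta_0I,\qquad P_2A_s^{-1}P_1^\top=\beta\,\mathbf U_s, \tag{6}$$
where $\beta_0,\beta\in[0,1]$ depend only on $K$.

We claim that $\beta\ge e^{-9}/3$. The vector $a=(I+K^2\mathcal L)^{-1}\mathbf 1_{[1,K]}$ is nonnegative and sums to $K$. Summing its equations over $k>j$ gives
$$K^2(a_j-a_{j+1})=\sum_{k>j}(a_k-\mathbf 1_{k\le K}).$$
Thus $\max_{k\ge j}a_k\le(1+3/K)\max_{k>j}a_k$, and so $a_{3K}\ge e^{-9}\max_ka_k\ge e^{-9}/3$. Also $a_j$ is non-increasing for $j\ge K$. Since $\beta=\frac1K\sum_{j>2K}a_j$, the claim follows.

**The loss.** Let $\varrho=3+4/\beta=O(1)$. Put $f_1=\xi_1$ and $g_1=\beta^{-1}V_1^\top\nabla\Phi_2(z_1)$. For $s\ge2$ put
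$$f_s=\sum_{(\omega,\xi)\in\mathcal A_{s-1}}\psi(z_{s-1}-\omega)\,\xi,\qquad g_s=\frac1\beta\sum_{(\omega,V)\in\mathcal B_{s-1}}\psi(z_{s-1}-\omega)\,V^\top\nabla\Phi_2(z_s).$$
Define
$$F_1(z,y;X_1)=\Phi_{K^3}(E_1y)+\sum_s\Big[\tfrac12\Phi_2(z_s)+\tfrac{\beta_0}2\|f_s\|^2-\langle f_s,\nabla\Phi_\varrho(P_1y_s)\rangle\Big].$$
Define $F_2(z,y;X_2)$ in the same way from $E_2$, $g_s$ and $P_2$.

Call an array admissible if its vectors and matrices have norm at most $2$ and the keys within each list are at least $1/2$ apart. The formulas above make sense for such arrays. For a large constant $C_1$, set
$$\ell(w,(i,X'))=\frac{F_i(K^2w;X')}{C_1K^6}$$
if $X'$ is admissible, and $\ell=0$ otherwise. Surplus coordinates of $w$ are ignored, and $w_T$ is the block corresponding to $z_T$.

**Regularity.** Near any point, at most one summand of $f_s$ or $g_s$ is nonzero. So each bracket has its first three derivatives bounded by $C$. Each variable occurs in at most two brackets. Their sum therefore has gradient $O(\sqrt T)$ and second and third derivatives $O(1)$.

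By (5) and $\|E_i\|\le CK$, the first three derivatives of $\Phi_{K^3}(E_iy)$ are $O(K^4)$, $O(K^2)$ and $O(1)$. Moreover $F_i$ is coercive, and $F_i(0)-\inf F_i\le CT$. Assumption 1 follows for large $C_1$.

Now move each vector and matrix of $X_i$ along a segment by at most $\tau=c_*K^{-5}$. By hypothesis 1, the array stays admissible. The gradient of the sum of brackets changes by $O(\sqrt T\tau)$. Since $\|\dot E_i\|\le K\tau$ and $\|E_iy\|\ge\|y\|/\sqrt2$, (5) bounds the rate of change of $E_i^\top\nabla\Phi_{K^3}(E_iy)$ by
$$2K^4\tau+CK\cdot\frac{2K^3}{\|E_iy\|}\cdot K\tau\|y\|\le CK^5\tau .$$
Let $F=F_1+F_2$, evaluated with the exact inputs $X_1,X_2$. Then $\|\nabla L(w,D)\|\le c_*K^{-4}$ implies $\|\nabla F(z,y)\|\le Cc_*\le1$ at $(z,y)=K^2w$.

**Eliminating $y$.** Let $\Psi(y)=\sum_i\Phi_{K^3}(E_iy)$ and $q=\nabla\Psi(y)$. Since $\|f_s\|\le1$ and $\|g_s\|\le4/\beta$, each block satisfies $\|q_s\|\le2+4/\beta<\varrho$. For $\bar y=A^{-1}q$ and small $c_*$,
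$$\|E_1\bar y\|^2+\|E_2\bar y\|^2=q^\top A^{-1}q\le\varrho^2T<K^6 .$$
So $\Psi$ agrees with the quadratic form of $A/2$ near $\bar y$. This makes $\bar y$ the unique minimizer of the convex function $\Psi-\langle q,\cdot\rangle$. Hence $y=\bar y$, and $\|y_s\|<\varrho$ for all $s$.

All the functions $\Phi$ that involve $y$ are therefore quadratic near our point. Completing the square with (6) gives, locally,
$$F=F_0(z)+\tfrac12(y-y^*(z))^\top A\,(y-y^*(z)),\qquad y_s^*=A_s^{-1}(P_1^\top f_s+P_2^\top g_s),$$
where $F_0=\sum_s[\Phi_2(z_s)-\beta\langle g_s,\mathbf U_sf_s\rangle]$. The Jacobian $Dy^*$ has norm $O(1)$, and $\nabla F_0=\nabla_zF+(Dy^*)^\top\nabla_yF$. Thus $\eta:=\|\nabla F_0(z)\|\le Cc_*$.

**Following the chain.** By hypothesis 1, only the common key contributes to $\langle g_s,\mathbf U_sf_s\rangle$. Put $v_s=V_s\mathbf U_s\xi_s$, $\chi_0=1$ and $\chi_s=\psi(z_s-\omega_s)^2$. Then
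$$F_0=\sum_s\big[\Phi_2(z_s)-\chi_{s-1}\langle v_s,\nabla\Phi_2(z_s)\rangle\big].$$
By (1), $\|v_s-\omega_s\|\le2K\theta=1/200$.

If $\|z_s\|\ge2$, then $\nabla\chi_s=0$ and $\|\nabla_{z_s}F_0\|\ge2-1>\eta$. So $\|z_s\|<2$ for all $s$, and
$$\nabla_{z_s}F_0=z_s-\chi_{s-1}v_s-\lambda_{s+1}\nabla\chi_s,\qquad\lambda_s=\langle v_s,z_s\rangle,\quad\lambda_{T+1}=0. \tag{7}$$
Every $\lambda_s$ is at least $-\eta$. This is clear if $\|z_s-\omega_s\|\le0.2$. Otherwise $\nabla\chi_s=0$, and it follows by pairing (7) with $v_s$.

Suppose now that $\chi_{s-1}=1$. Pair (7) with $z_s-\omega_s$, and use $\langle\nabla\chi_s,z_s-\omega_s\rangle\le0$ and $\|\nabla\chi_s\|\le C$. For small $c_*$ this gives
$$\|z_s-\omega_s\|\le1/200+C\eta\le0.1,$$
so $\chi_s=1$. Induction from $\chi_0=1$ yields $\|z_T-\omega_T\|\le0.1$. ∎

## D Proof of Theorem 1

Take
$$K=\lfloor(c_*/\alpha)^{1/4}\rfloor,\qquad T=\lfloor c_*K^6\rfloor,\qquad d=\lfloor p/K^7\rfloor .$$
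Then $K$ is large, $d\ge K^9$, $(3K+1)Td\le p$ and $n\le e^{2d/K}$. Use the loss of Lemma 7. Draw $X$ from the game, and give site $i$ independent records $(i,X')$ with $X'\sim\mathcal N(X_i,\sigma^2I)$ and $\sigma=c_*K^{-5}/(4\sqrt d)$.

By Lemma 4, the hypotheses of Lemma 7 fail with probability at most
$$2TN^2e^{-d/8}+CnT(N+K)e^{-2d}\le0.01 .$$
So the direction of $w_T$ wins the game with probability at least $0.49$.

Condition on the planted positions, of which there are $e^{O(Td)}$ choices. Then $X$ is a function of independent uniform variables on spheres, balls and copies of $SO(d)$. Its entries are copies of these variables, except for the two occurrences of each $\omega_s$.

Each normalization in (1) is $(1-\theta)^{-1}$-Lipschitz, and $(1-\theta)^{-K}\le2$. By Cauchy–Schwarz, $\omega_s$ is an $O(\sqrt K)$-Lipschitz function of the path variables of stage $s$. Each conditional law of $X$ therefore satisfies $\mathrm{LSI}(CK/d)$.

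We may assume that $R\le KT$. Lemma 5 gives a $2R$-round protocol that wins with probability at least $0.44$ and has size
$$B=O\big(K^{11}n^2\epsilon^2+K^6d\big).$$
Since $n\le e^{2d/K}$, we have $B\le e^{d/100}$. Lemma 6(a) gives $2R\ge T=\Omega(\alpha^{-3/2})$.

If $n\epsilon\le\alpha^4p$, then $n\epsilon\le2d/K^9$, so $B=O(d^2/K^3)\le d^2/K^{5/2}$. Lemma 6(b) gives $2R\ge T(K-1)=\Omega(\alpha^{-7/4})$. ∎

## E Proof of Theorem 2

**Rounds and privacy.** There are at most $T_0(J+1)=O(J^7)$ rounds. Every queried $h_t$ has norm at most $J\nu$, so the two kinds of query have sensitivities $2/n$ and $2J\nu/n$. By Lemma 2, the transcript is $8T_0/(n\sigma)^2$-zCDP. It is thus $(\epsilon,\delta)$-DP for $n\ge C\sqrt{T_0\ln(1/\delta)}/(\sigma\epsilon)$, which is the stated bound.

**Descent.** With probability at least $1-\zeta/2$, all noise vectors have norm at most $\nu/(40J)$. Within one repetition, write $g$ and $H$ for the exact gradient and Hessian. On this event, $e_t=\tilde g+q_t-g-Hh_t$ has norm at most $\nu/(20J)$.

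Put $u_t=h_t+v_t/2$, $\mathcal E_{-1}=0$ and
$$\mathcal E_t=\tfrac12\|v_t\|^2+\langle g,u_t\rangle+\tfrac12\langle h_t,Hh_{t+1}\rangle .$$
The recursion gives $\mathcal E_t-\mathcal E_{t-1}=-\frac12\langle e_t,v_t+v_{t-1}\rangle$. Suppose the speed limit is first exceeded at step $t$. Then $\mathcal E_t\le\|v_t\|^2/20$.

If $t=0$, smoothness bounds the change in $L$ by $\langle g,u_0\rangle+\|v_0\|^2/8\le-0.325\nu^2$.

If $t\ge1$, the quadratic model has value
$$\langle g,u_t\rangle+\tfrac12\langle u_t,Hu_t\rangle=\mathcal E_t-\tfrac12\|v_t\|^2+\tfrac18\langle v_t,Hv_t\rangle\le-0.325\nu^2 .$$
Also $v_t=2v_{t-1}-v_{t-2}-Hv_{t-1}-e_t+e_{t-1}$, so $\|v_t\|\le5\nu$ and $\|u_t\|\le4J\nu$. The cubic remainder is at most $(4J\nu)^3/6\le0.06\nu^2$.

In both cases $L$ falls by at least $\nu^2/4$. Since the initial gap is at most $1$, some repetition reaches Step 3.

**The output.** Let $\bar h=\frac1J\sum_{t<J}h_t$, so that $\|\bar h\|\le J\nu$. Summing the recursion gives $J(g+H\bar h)=-v_{J-1}-\sum_te_t$. Hence
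$$\|\nabla L(w+\bar h,D)\|\le2\nu/J+(J\nu)^2/2\le\alpha .$$

Finally, condition on the start of any repetition in which $H$ has an eigenvalue $-\lambda<-\sqrt\alpha/2$, and run the linear recursion without stopping. Consider the coordinate of $h_t$ along the corresponding eigenvector. The noise in $q_0$ enters it with a coefficient $a_t$, where $a_0=0$, $a_1=-1$ and $a_{t+1}=(2+\lambda)a_t-a_{t-1}$. By induction, $|a_J|\ge(1+\sqrt\lambda)^{J-1}$.

Reaching Step 3 requires $\|h_J\|\le J\nu$. Bounding the Gaussian density shows that this has probability at most
$$\frac{J\nu}{\sigma(1+\sqrt\lambda)^{J-1}}\le\frac\zeta{2T_0},$$
by the choice of $J$. So, outside a further event of probability $\zeta/2$, the final repetition has $H\succeq-\frac12\sqrt\alpha I$. Since $\|\bar h\|\le\frac12\sqrt\alpha$ and the Hessian is $1$-Lipschitz, the output is an $\alpha$-SOSP. ∎
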